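# The Cost of Variable Sparsity: Tight Gradient Complexity of Pareto Optimal Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Descent methods for multi-objective optimization (MOO) train a model without making any of its losses worse. We determine how many gradient queries are needed to carry this process to Pareto optimality when each objective is smooth and strongly convex, with condition number $\kappa$, only in the variables it depends on. For dense dependencies, Nesterov acceleration gives order $\sqrt\kappa$. We show that sparsity destroys this rate. Over arbitrary dependency structures, reducing the Pareto gap by a factor $\varepsilon$ takes asymptotically $\frac\kappa2\ln\frac1\varepsilon$ queries, including the leading constant. The lower bound holds for randomized algorithms, and for deterministic algorithms it holds on quadratics. For multi-task learning with a shared trunk and $m\ge\kappa^{12}$ private heads, the deterministic complexity at constant accuracy is $\min\{\kappa^{2/3}(\ln m)^{1/6},\kappa^{3/4}\}$, up to factors polylogarithmic in $\kappa$. Thus full acceleration is impossible even for acyclic dependencies.

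## 1 Introduction

In multi-task and federated learning, one model answers to many losses, and each loss usually involves only some of the parameters. A natural requirement is that training should leave no task or client worse off. Minimizing a weighted sum does not ensure this, which is a main reason to use the Multiple Gradient Descent Algorithm (MGDA) of Fliege and Svaiter (2000).

Hu and Yu (2025) showed that MGDA can stop far from Pareto optimality when dependencies are sparse. They partition the variables by contracting cycles in the dependency graph and run MGDA on each block. The resulting stationary points are Pareto optimal if each objective is strictly convex in the union of the blocks it touches. Cycles can merge blocks until this hypothesis fails, and their rate concerns the length of the update rather than the improvement still available. This leaves a basic question: *what does it cost to reach a Pareto optimal point that worsens no objective, and does sparsity change that cost?*

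Sparsity might seem only helpful, since it removes interactions between objectives. We find that it changes the optimal exponent of the condition number. At constant accuracy, and up to logarithms of $\kappa$, the costs are as follows.

| Dependency structure | Queries |
|---|---|
| Every objective depends on every variable (classical) | $\kappa^{1/2}$ |
| Shared trunk, one loss per head, polynomially many heads | $\kappa^{2/3}$ |
| Shared trunk, one loss per head, arbitrarily many heads | $\kappa^{3/4}$ |
| Several losses per head, or an arbitrary structure | $\kappa$ |

Our contributions are:

- For every structure, a descent method converges to a Pareto optimal point, with relative gap at most $2(1-1/\kappa)^{2T}$ after $T$ queries (Theorem 1).
- No algorithm can guarantee a relative gap below $\frac13(1-2/\kappa)^{T+1}$, even on instances of polynomial size (Theorem 2).
- For the multi-task structure, we give a partially accelerated algorithm and a matching lower bound (Theorems 3 and 4).

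## 2 Related Works

**Acceleration in MOO.** When all objectives are strongly convex in all variables, accelerated rates follow from the minimax method of Nesterov (2018, §2.3). Chen et al. (2024) obtain them in terms of the individual condition numbers. Sampaio (2025) shows that $\sqrt\kappa\log(1/\varepsilon)$ is the optimal order for Pareto stationarity among span methods, by embedding single-objective hard instances.

**Sparsity and constraints.** Ben-Israel et al. (1977) characterized Pareto optimality for convex problems. The step in our Algorithm 1 is the moving balls step of Auslender et al. (2010), with the constraint levels reset at every iterate. Doikov and Nesterov (2021) prove linear rates for such steps, and (3) below is their comparison argument. Our additions are the sharp contraction factor and its optimality. Xu (2020) obtains nearly unconstrained rates when there are $O(1)$ constraints.

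**Personalized learning.** Sener and Koltun (2018) applied MGDA to shared trunks with private heads. Hanzely et al. (2020, 2021) give optimal accelerated methods for personalized federated learning. Those methods minimize a fixed sum, so individual losses may increase.

**Techniques.** Acceleration is also known to fail in $\ell_\infty$ geometry (Guzmán and Nemirovski, 2015) and under relative smoothness (Dragomir et al., 2022). Our lower bounds use resisting oracles (Nemirovski and Yudin, 1983), randomly hidden chains (Woodworth and Srebro, 2016), and the codes of Reed and Solomon (1960). Our multi-task algorithm borrows small-ball minimization of a softmax from Carmon et al. (2020, 2021), projection steps from level methods (Lan, 2015), and smooth convex interpolation from Taylor et al. (2017).

We know of no earlier result showing that function-variable sparsity changes the optimal dependence on $\kappa$ for Pareto improvement.

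## 3 Preliminaries

### 3.1 Sparse multi-objective minimization

We minimize $\mathbf f=(f_1,\dots,f_m)$ over $\mathbb R^d$. Objective $f_i$ depends only on the coordinates in $S_i$, and $\bigcup_iS_i=[d]$. Write $\|u\|_i=\|u_{S_i}\|_2$. We assume that, for all $w,u$,

$$\frac{\mu_i}2\|u\|_i^2\le f_i(w+u)-f_i(w)-\langle\nabla f_i(w),u\rangle\le\frac{L_i}2\|u\|_i^2,\qquad L_i=\kappa\mu_i>0.\tag{1}$$

Throughout, $\kappa>2$.

### 3.2 Pareto optimal improvement

The set of improvements of $w$ is $K(w)=\{z:\mathbf f(z)\le\mathbf f(w)\}$. It is convex and compact.

**Definition 1** (Pareto gap; cf. Benson, 1978). *Let*

$$G(w)=\max_{z\in K(w)}\sum_i\big(f_i(w)-f_i(z)\big).$$

*Given a starting point $w^0$, an $\varepsilon$-solution is a point $\hat w\in K(w^0)$ with $G(\hat w)\le\varepsilon G(w^0)$.*

The gap vanishes exactly at Pareto optimal points.

### 3.3 First-order algorithms

An algorithm knows $w^0$, the sets $S_i$ and the constants in (1). A *query* at any point returns the values and gradients of all $m$ objectives. We count only queries, and impose no span or descent condition.

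We use the following standard form of Nesterov's method.

**Lemma 1.** *Let $X$ be a closed convex set in a Euclidean space. Suppose a query at any $u$ yields a finite convex function $\ell_u$ such that*

$$\ell_u+\tfrac a2\|\cdot-u\|^2\le P\le\ell_u+\tfrac b2\|\cdot-u\|^2,\qquad 0<a\le b.$$

*From any point of $X$, $N$ queries yield a point of $X$ at which $P-\min_XP$ is at most $2(1-\sqrt{a/b})^N$ times its initial value.*

All proofs are in Appendix A.

## 4 Illustrative Examples

**Example 1.** Let $f_1=w_0^2+w_1^2$ and $f_2=(w_0-1)^2+(w_2-1)^2$, and start at the origin. MGDA does not move. Minimizing any sum with positive weights worsens $f_1$. The only Pareto optimal improvement is $(0,0,1)$. Since $K(0)$ has empty interior, we cannot rely on Slater's condition.

**Example 2.** Consider an objective $\frac c2y^2-y$ with $c\in\{1,\kappa\}$. Its value and gradient at $0$ do not reveal $c$. Improvements of $0$ may use $y\le2$ in the first case, but only $y\le2/\kappa$ in the second. The objective acts as a gate that is either open or nearly blocked.

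In a dense problem, moving halfway to an improvement $z$ lowers every $f_i$ by at least $\mu_i\|z-w\|^2/8$. This slack absorbs the errors of an accelerated method. In a sparse problem, a gate that $z$ does not use receives no slack.

## 5 The Optimal Rate for Arbitrary Structures

The following method needs no partition of the variables.

---

**Algorithm 1:** Descent with sparse quadratic models

For $t=0,1,\dots$:

1. Query $w^t$ and set $U_i(d)=\langle\nabla f_i(w^t),d\rangle+\frac{L_i}2\|d\|_i^2$.
2. Let $d^t$ minimize $\sum_iU_i(d)$ subject to $U_i(d)\le0$ for all $i$.
3. Set $w^{t+1}=w^t+d^t$.

---

**Theorem 1.** *Algorithm 1 never increases an objective. Its iterates converge to a Pareto optimal point, and*

$$G(w^T)\le2(1-1/\kappa)^{2T}G(w^0).$$

Our main result is that this simple method is asymptotically optimal.

**Theorem 2.** *Fix $T\ge0$ and put $\theta=(1-2/\kappa)^{T+1}$. There is a dependency structure with $m,d\le\operatorname{poly}(\kappa,1/\theta)$ that has the following property. For every randomized algorithm making $T$ queries, there is an instance of (1) with $w^0=0$ and $K(0)\subseteq[-8,8]^d$ on which, with probability at least $0.99$, the output $\hat w$ satisfies*

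$$G(z)\ge\tfrac\theta3\,G(0)>0\qquad\text{for all }z\in K(0)\text{ with }\|z-\hat w\|_\infty\le\theta/10.\tag{2}$$

*For a deterministic algorithm, all objectives can be quadratic.*

Thus an output that violates the constraints cannot even be close to a Pareto optimal improvement. Taking $z=\hat w$ and using $-\ln(1-2/\kappa)\le2/(\kappa-2)$ gives the complexity.

**Corollary 1.** *For $\varepsilon<1/3$, the optimal worst-case number $N$ of queries for an $\varepsilon$-solution satisfies*

$$\frac{\kappa-2}2\ln\frac1{3\varepsilon}-1\le N\le\Big\lceil\frac\kappa2\ln\frac2\varepsilon\Big\rceil.$$

*This holds both for deterministic algorithms and for algorithms that succeed with probability $1/2$.*

The hard instance asks for a flow along a hidden path. Each query reveals one more vertex, and blocked gates let only a $2/\kappa$ fraction of the capacity leave the path at that vertex. The difficulty is that escaped flow could supply slack to later gates. We prevent this by assigning vertices to gates with an error-correcting code.

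## 6 Partial Acceleration for Multi-Task Structures

Now let $w=(x,y_1,\dots,y_m)$, where $f_i$ depends on the trunk $x$ and its own head $y_i$. This is the personalized federated learning structure in Hu and Yu (2025), and its block dependency graph is a tree.

**Theorem 3.** *For the multi-task structure and $\varepsilon\le1/2$, a deterministic algorithm finds an $\varepsilon$-solution with*

$$O\Big(\min\big\{\kappa^{2/3}(\ln(em))^{1/6},\ \kappa^{3/4}\big\}\,\log\kappa\,\log\frac\kappa\varepsilon\Big)$$

*queries.*

**Theorem 4.** *For $\kappa\ge6000$ and $m\ge\kappa^{12}$, every deterministic algorithm needs*

$$\Omega\Big(\min\big\{\kappa^{2/3}(\ln m/\ln\kappa)^{1/6},\ \kappa^{3/4}\big\}\Big)$$

*queries to find a $\frac1{10}$-solution of some quadratic multi-task instance with $m$ tasks.*

Both proofs have about $s$ stages, each costing about $\sqrt{\kappa/s}$ queries, where

$$s=\min\{(\kappa\ln(em))^{1/3},\sqrt\kappa\}.$$

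In the algorithm, the task weights stay within constant factors during a stage, which permits acceleration. In the lower bound, a stage is the time needed to learn from the heads where the trunk should move next.

Having one loss per head matters. If a head may carry several losses, the gap bound of Theorem 2 returns (Remark 1).

## 7 Conclusion and Discussion

Sparse strongly convex problems always admit linear convergence to a Pareto optimal improvement, but they need not admit acceleration. We found the optimal leading constant for arbitrary structures and the optimal exponents for multi-task structures.

Our hard instances have many objectives, and we have not optimized their size. The multi-task bounds match only for deterministic algorithms at constant accuracy. The complexity for few tasks and for general acyclic structures remains open. Our upper bounds also leave open how cheaply their convex subproblems can be solved.

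## A Proofs Omitted from the Main Text

**Proof of Lemma 1.** Rescale so that $a=1$, and put $\beta=b^{-1/2}$. The function $P$ is the supremum of its given minorants, so it is $1$-strongly convex. Let $w_*$ minimize it on $X$. Starting from $z_0=w_0$, set

$$u=\frac{w_t+\beta z_t}{1+\beta},\qquad w_{t+1}=\arg\min_X\Big(\ell_u+\frac b2\|\cdot-u\|^2\Big),\qquad z_{t+1}=\frac{w_{t+1}-(1-\beta)w_t}\beta.$$

For $\zeta=(1-\beta)w_t+\beta w_*$, strong convexity of the subproblem gives

$$P(w_{t+1})+\tfrac12\|w_*-z_{t+1}\|^2\le P(\zeta)+\tfrac{b-1}2\|\zeta-u\|^2.$$

By convexity of the squared norm, the last term is at most $\frac{1-\beta}2(\beta\|w_*-w_t\|^2+\|w_*-z_t\|^2)$. Strong convexity of $P$ at $\zeta$ cancels the first of these two terms. Hence $P(w_t)-P(w_*)+\frac12\|w_*-z_t\|^2$ contracts by $1-\beta$. Initially it is at most $2(P(w_0)-P(w_*))$. ∎

### A.1 Proof of Theorem 1

At $w=w^t$, let $\mathcal D$ be the feasible set of the subproblem and $-V_t$ its optimal value. By (1),

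$$f_i(w+d)-f_i(w)\le U_i(d),\qquad U_i\Big(\frac{z-w}\kappa\Big)\le\frac{f_i(z)-f_i(w)}\kappa.\tag{3}$$

So no objective increases, $G(w^t)\le\kappa V_t$, and $G(w^t)\ge G(w^{t+1})+V_t$.

Put $a=1-1/\kappa$. We claim that $V_{t+1}\le a^2V_t$.

To obtain multipliers, we first remove implicit equalities, as in Ben-Israel et al. (1981). Let $I$ be the set of $i$ for which $U_i$ vanishes on $\mathcal D$. Since $U_i(d/2)=U_i(d)/2-L_i\|d\|_i^2/8$, the set $\mathcal D$ lies in the subspace

$$H=\{d:d_{S_i}=0\text{ for all }i\in I\}.$$

By averaging, some point of $\mathcal D$ satisfies all constraints outside $I$ strictly. The KKT conditions on $H$ at $d=d^t$ therefore give numbers $\lambda_i\ge1$ with

$$\sum_i\lambda_i\nabla U_i(d)\perp H,\qquad\sum_i\lambda_iU_i(d)=-V_t.$$

Let $U_i'$ and $d'$ be the next models and step. As $w+d+d'\in K(w)$, (3) gives $(d+d')/\kappa\in\mathcal D$, so $d'\in H$.

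The function $\frac{L_i}2\|\cdot\|_i^2-f_i$ is convex and $aL_i$-smooth. Hence $\|\nabla f_i(w+d)-\nabla U_i(d)\|\le aL_i\|d\|_i$. Completing the square gives

$$U_i'(d')\ge\langle\nabla U_i(d),d'\rangle-\frac{a^2L_i}2\|d\|_i^2=\langle\nabla U_i(d),d'-a^2d\rangle+a^2U_i(d).$$

Since $U_i'(d')\le0$, we get $-V_{t+1}\ge\sum_i\lambda_iU_i'(d')\ge-a^2V_t$, proving the claim.

Using $\kappa(1-a^2)\le2$, we conclude that

$$G(w^0)\ge G(w^T)+\sum_{t<T}V_t\ge G(w^T)\Big(1+\frac{a^{-2T}-1}{\kappa(1-a^2)}\Big)\ge\frac{G(w^T)}{2a^{2T}}.$$

Finally, strong convexity of the subproblem gives $\sum_i\frac{L_i}2\|d^t\|_i^2\le V_t$. So the iterates converge to some $w^\infty$. It belongs to every $K(w^t)$, whence $G(w^\infty)\le G(w^t)\to0$. ∎

### A.2 Proof of Theorem 2

In both lower bounds, all objectives vanish at $w^0=0$, and one objective $f_0$ is distinguished. The gradients at $0$ do not depend on the hidden data, and $f_i\ge-\|\nabla f_i(0)\|^2/(2\mu_i)$. Multiplying all other objectives by a small known constant therefore ensures

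$$G(0)\le-\min f_0+\tfrac12.\tag{4}$$

This changes neither $\kappa$ nor the sets $K(w)$, so we omit the constant from the notation.

**Parameters.** Put $n=T+1$ and $\rho_j=(1-2/\kappa)^j$, so $\theta=\rho_n$. Let $q$ be the least prime with $q\ge\max\{2\kappa,432n/\theta\}$. Set

$$\mu=1-\kappa/q,\qquad L=\kappa\mu,\qquad\xi=1/(4q^7),\qquad\eta=\xi/41.$$

Let $A$ be the set of $q^7$ polynomials over $\mathbb F_q$ of degree at most $6$. Two distinct members agree at no more than $6$ points. The hidden path is $a_1,\dots,a_n\in A$, and $a_0=0$ is known.

**Objectives.** The variables are $\tau$, $p^j_a$ for $0\le j\le n$, and $y_a^{j,s,c}$ for $0\le j<n$. Here $a\in A$ and $s,c\in\mathbb F_q$. There are three kinds of objective.

*The distinguished objective* is $f_0=\tau^2/2-2\tau$.

*Flow objectives* have the form $\varphi(w)+\frac\eta2\|w_{\operatorname{supp}\varphi}\|^2$. There is one for each of the linear forms

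$$-p^j_a,\qquad\sum_ap^j_a-2\tau,\qquad\tau-p^0_{a_0},\qquad y^{j,s,c}_a-p^j_a,\qquad p^j_a-y^{j,s,c}_a-\sum_{a':\,a'(s)=c}p^{j+1}_{a'}.\tag{5}$$

*Gates* are indexed by $(j,s,b,c)$ with $j<n$ and $s,b,c\in\mathbb F_q$. A gate depends on the $q^6$ variables $y=(y_a^{j,s,c})_{a(s)=b}$, and equals

$$\tfrac12\|y\|^2-\rho_j\langle\mathbf 1,y\rangle+\psi(y).$$

It is *blocked* if $b=a_j(s)$ and $c=a_{j+1}(s)$. Otherwise it is *open* and $\psi=0$. For blocked gates we will choose $\psi$ so that the gate is $\mu$-strongly convex and $L$-smooth, $\psi(0)=0$, and

$$\psi(y)\ge\frac{L-1}2\big(y_{a_j}-\|y\|/q\big)_+^2.\tag{6}$$

There are $O(nq^9)$ variables and objectives, and $n\le\kappa/\theta$, so the size is as claimed.

On $K(0)$ we have $0\le\tau\le4$, and all forms in (5) are nonpositive. Thus $p\ge0$, $\sum_ap_a^j\le8$, and all coordinates lie in $[-8,8]$. In every gate $\frac12\|y\|^2\le8$, so $\|y\|\le4$.

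**Lemma 2.** *If $z\in K(0)$ has $p^n_{a_n}\le\theta/4$, then some point lowers every objective strictly and lowers $f_0$ by at least $\theta$.*

*Proof.* Write $P_j=p^j_{a_j}$. Let $\sigma_{j,s}$ be the sum of $p^j_a$ over all $a\ne a_j$ with $a(s)=a_j(s)$. Its average over $s$ is at most $48/q$.

Consider the blocked gate for $(j,s)$, and put $h=(y_{a_j}-\|y\|/q)_+\le\|y\|$. The gate is nonpositive at $z$, so (5) and (6) give

$$\frac L2h^2\le\rho_j(y_{a_j}+\sigma_{j,s})\le\rho_j(h+4/q+\sigma_{j,s}).$$

For nonnegative numbers, $h^2\le\beta(h+t)$ implies $h\le\beta+t$. Also $2/L\le2/\kappa+4/q$. Therefore

$$y_{a_j}\le2\rho_j/\kappa+12/q+\sigma_{j,s}.$$

The last form in (5) gives $P_j\le y_{a_j}+P_{j+1}+\sigma_{j+1,s}$. Averaging over $s$ yields

$$P_j\le P_{j+1}+\rho_j-\rho_{j+1}+108/q.$$

Summing these inequalities and using $108n/q\le\theta/4$, we obtain

$$P_j\le\rho_j-\theta/2\qquad(0\le j\le n).\tag{7}$$

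Define a direction $v$ with coordinates

$$\tau=1,\qquad p^j_a=\mathbf 1[a=a_j]+2\xi,\qquad y^{j,s,c}_a=\mathbf 1[a=a_j,\ c\ne a_{j+1}(s)]+\xi.$$

We compare $z+\theta v$ with $z$.

By (5) and (7), $\tau\le1-\theta/2$ at $z$. So $f_0$ decreases by $\theta(2-\tau-\theta/2)\ge\theta$.

Substitution shows that each form in (5) has $\varphi(v)\le-\xi$ and $\|v_{\operatorname{supp}\varphi}\|_1\le4$. Its objective therefore changes by at most $-\theta\xi+40\eta\theta=-\eta\theta$.

For the gates, first add the indicator part of $\theta v$. It touches no blocked gate, and at most one coordinate of an open gate. The change there is $\theta(y_{a_j}+\theta/2-\rho_j)$, which is nonpositive by (5) and (7). Now $\|y\|\le5$, so adding $\theta\xi\mathbf 1$ changes any gate by at most

$$\theta\xi\big(5Lq^3-\rho_jq^6+\tfrac12L\theta\xi q^6\big)\le\theta\xi(3q^4-432q^5)<0.\qquad∎$$

Suppose $a_n$ does not index one of the $q$ largest entries of the output block $\hat p^n$, with ties broken in a fixed order. For $z$ as in (2), those entries have average at most $8/q+\theta/10$. Hence $p^n_{a_n}(z)\le8/q+\theta/5\le\theta/4$. Lemma 2 gives $G(z)\ge\theta$, and also $G(0)>0$. Together with (4), this proves (2). It remains to hide the path.

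**Deterministic algorithms.** Upon receiving query $t\le T$, choose $a_t$ as follows. In each gate of level $t$, let $\Pi$ project onto the span of the first $t$ queries restricted to that gate. At most $Tq^2$ coordinates satisfy $\|\Pi e_a\|>1/q$. There are $q^3$ gates at this level, and $Tq^5<q^7$. So some $a_t$ has $\|\Pi e_{a_t}\|\le1/q$ in every gate containing it.

In the blocked gates of level $t$, use

$$\psi(y)=\frac{L-1}2\langle(I-\Pi)e_{a_t},y\rangle^2,$$

with $\Pi=0$ at level $0$. This satisfies (6) and the curvature bounds.

On query $t$, all gates of levels at least $t$ behave as open gates, and all earlier gates are already determined. The answers are thus consistent with a single quadratic instance. We choose $a_n$ after seeing the output.

**Randomized algorithms.** Draw $a_1,\dots,a_n$ independently and uniformly, and take equality in (6).

On the convex cone where $h(y)=y_{a_j}-\|y\|/q$ is positive, we have $\|\nabla h\|\le1$ and $-I/q\preceq h\nabla^2h\preceq0$. So the gate's Hessian there lies between $\mu I$ and $LI$. Outside this cone, $\psi$ and its gradient vanish. As $\psi$ is $C^1$, integration along lines gives the required curvature bounds.

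Say that a query *exposes* $(j,a)$ if $y_a>\|y\|/q$ in some gate of level $j$. Each gate accounts for at most $q^2$ such $a$, so a query exposes at most $q^5$ members of $A$ per level.

Run the algorithm against a simulated oracle that answers query $t$ with all gates of levels at least $t$ open. Query $t$ then depends only on the random seed and $a_1,\dots,a_{t-1}$. The probability that some query $t$ exposes $(j,a_j)$ with $t\le j\le T$ is at most $T^2/q^2$. Outside this event, the simulated and true runs agree.

The simulated output is independent of $a_n$. So $a_n$ indexes one of its $q$ largest entries with probability $q^{-6}$. The two probabilities sum to less than $0.01$. Averaging over paths gives a fixed hard instance. ∎

**Remark 1.** Call $(\tau,p)$ the trunk and the variables of each gate a head. Every objective involves at most one head. Rescale the coordinates so that the trunk has squared length $\nu\tau^2+\nu^2\|p\|^2$. Add half this quantity to each gate, and add $\frac\nu2\|p\|^2$ to $f_0$. Replace each flow regularizer by a small multiple of the squared length of the trunk and its head, if any.

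Each objective now satisfies (1) on the whole trunk and at most one whole head. The new terms are nonnegative, so the bounds on $K(0)$ and (7) persist. If these terms are small enough, the strict decreases persist too, and $f_0$ decreases by at least $0.9\theta$. By (4), $G(\hat w)\ge\theta G(0)/3$ still holds for outputs in $K(0)$.

### A.3 Proof of Theorem 3

For $\kappa<400$, use Theorem 1. Otherwise, rescale and shift each objective so that $\mu_i=1$ and $f_i(w^0)=0$. Our final estimate is componentwise, so it is unaffected by this rescaling. Put

$$\Psi=\max_if_i,\qquad\Psi_*=\min\Psi,\qquad\phi_i(x)=\min_yf_i(x,y).$$

Each $\phi_i$ is $1$-strongly convex and $\kappa$-smooth. We first minimize $\Psi$, using the following local step.

**Lemma 3.** *Let $\alpha\le1/2$ satisfy $0<\gamma:=1/\alpha-1\le\kappa$. Let $\rho>0$ and $W=\kappa\alpha^2\rho^2$. Fix a point $w=(x,y_1,\dots,y_m)$, a trunk $v$, and positive weights $\lambda_i$ summing to $1$.*

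*A deterministic procedure with $O(\sqrt{\kappa\alpha}\log\kappa)$ queries either reports failure or returns $w^+$ whose excesses $e_i=f_i(w^+)-(1-\alpha)f_i(w)-\alpha\rho^2$ satisfy*

$$\max_ie_i\le2W,\qquad\sum_i\lambda_i\exp(e_i/W)\le\exp(\alpha).\tag{8}$$

*It does not fail if some $z$ with $\|z-v\|\le\rho$ has $\phi_i(z)\le0$ for all $i$.*

*Proof.* We describe a procedure with a fixed query budget and analyze it when $z$ exists. It reports failure if the set $X$ below is empty or if a final check of (8) fails.

Put $\tilde x=(1-\alpha)x+\alpha v$ and $x^\circ=(1-\alpha)x+\alpha z$, so $\|x^\circ-\tilde x\|\le\alpha\rho$. Define

$$Q_i(u,y)=f_i(u,y)-(1-\alpha)f_i(w)+\frac\gamma2\|y-y_i\|^2.$$

This function is $2\kappa$-smooth, and $(1/\alpha)$-strongly convex in $y$. Let $\bar y_i$ and $y_i^\circ$ be its minimizers in $y$ at $\tilde x$ and $x^\circ$, respectively.

*Step 1: locate the heads.* Apply Lemma 1 to all the functions $Q_i(\tilde x,\cdot)$ simultaneously, starting at $y_i$. Within the budget, this gives $\tilde y_i$ with

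$$\|\tilde y_i-\bar y_i\|\le\|\tilde y_i-y_i\|/(4\kappa).$$

Choose $z_i$ with $f_i(z,z_i)\le0$. Evaluating $Q_i(x^\circ,\cdot)$ at $(1-\alpha)y_i+\alpha z_i$ and using strong convexity of $f_i$ gives $Q_i(x^\circ,y_i^\circ)\le0$, because $\gamma\alpha^2=\alpha(1-\alpha)$.

The gradient in $y$ vanishes at $(\tilde x,\bar y_i)$. Joint convexity at that point and $\kappa$-smoothness in the trunk give

$$Q_i(x^\circ,\bar y_i)-Q_i(x^\circ,y_i^\circ)\le W/2.$$

In particular, $\|\bar y_i-y_i^\circ\|^2\le\alpha W$.

Set $y_i'=y_i^\circ+\tilde y_i-\bar y_i$. Then $\|y_i'-\tilde y_i\|^2\le\alpha W$, and

$$Q_i(x^\circ,y_i')\le\frac{\|y_i'-y_i\|^2+\alpha W}{8\kappa},\qquad Q_i(x^\circ,\tilde y_i)\le W+\frac{\|\tilde y_i-y_i\|^2}{8\kappa}.\tag{9}$$

The first bound follows from smoothness at the minimizer $y_i^\circ$. The second uses

$$g(y+d)-\min g\le2(g(y)-\min g)+2\kappa\|d\|^2,$$

which holds for every $2\kappa$-smooth $g$ that has a minimum.

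*Step 2: minimize a truncated softmax.* Define

$$b_i(u,y)=Q_i(u,y)-\frac\gamma4\|y-y_i\|^2+\frac\gamma4\|u-\tilde x\|^2-\alpha\rho^2,$$

$$c_i(u,y)=\frac\gamma4\big(\|u-\tilde x\|^2+\|y-\tilde y_i\|^2\big)-W.$$

Both are $(\gamma/2)$-strongly convex and $2\kappa$-smooth. Moreover, $b_i$ bounds the excess from above, and $c_i\ge-W$. By (9) and $1\le\gamma\le\min\{\kappa,1/\alpha\}$,

$$b_i(x^\circ,y_i')\le0,\qquad c_i(x^\circ,y_i')\le0,\qquad b_i(x^\circ,\tilde y_i)\le W.$$

Let $X$ consist of all $u$ with $\|u-\tilde x\|\le\alpha\rho$ and

$$b_i(\tilde x,\tilde y_i)+\langle\nabla_ub_i(\tilde x,\tilde y_i),u-\tilde x\rangle\le W\quad\text{for all }i.$$

Convexity gives $x^\circ\in X$. Smoothness gives $b_i(u,\tilde y_i)\le2W$ on $X$.

Let $\chi$ equal the exponential on $[-1,2]$, continued by its tangent lines. Consider

$$P=\sum_i\lambda_i\,\chi\big(\max\{b_i,c_i\}/W\big),$$

with the trunk restricted to $X$. Its minimum lies in $[0,1]$. Its value is at most $e^2$ when the heads are $\tilde y_i$.

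The slopes of $\chi$ lie in $[e^{-1},e^2]$. Linearizing each $b_i$ and $c_i$ therefore gives the model required by Lemma 1, in the squared norm $\sum_i\lambda_i\|\cdot\|_i^2$, with

$$a=\frac\gamma{2eW},\qquad b=\frac{2\kappa e^2}W.$$

So $O(\sqrt{\kappa\alpha}\log\kappa)$ queries give a point with $P\le1+\alpha$.

For each task, keep whichever of the computed head and $\tilde y_i$ has the smaller loss. Then $e_i\le2W$. Since $\exp(\min\{t,2\})\le\chi(t)$ for $t\ge-1$, the second part of (8) also holds. ∎

**What a failure reveals.** The convex $(\kappa-1)$-smooth function $f_i-\frac12\|\cdot\|_i^2$ is the Moreau envelope, with kernel $\frac{\kappa-1}2\|\cdot\|_i^2$, of a closed convex function $g_i$. Each query determines a value and a subgradient of $g_i$ at the corresponding proximal point.

Replace $g_i$ by the maximum of the resulting affine minorants, take its envelope, and add back $\frac12\|\cdot\|_i^2$. This produces a known function $\underline f_i\le f_i$ that satisfies (1) and gives the same answers to all past queries. The known set

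$$C=\{z:\min_y\underline f_i(z,y)\le0\text{ for all }i\}$$

is closed and convex, and contains every $z$ with $\max_i\phi_i(z)\le0$.

If the procedure fails on $\mathbf f$, it also fails on $\underline{\mathbf f}$, since it is deterministic. By Lemma 3, $C$ then contains no point within distance $\rho$ of $v$.

**One phase.** Suppose we have a point $w$ with trunk $x$, and a bound $E\ge\Psi(w)-\Psi_*$ with $E>0$. We reduce the bound to $3E/4$ without increasing $\Psi$. During this phase, shift all objectives by a common constant so that $\Psi(w)=E/2$.

With $s$ as in Section 6, take $\alpha=1/(20s)$, $\rho^2=2\alpha E$ and $v=x$. Repeatedly call Lemma 3 with weights

$$\lambda_i\propto\exp\big((1-\alpha)f_i(w)/W\big).$$

On success, replace $w$ by $w^+$. On failure, project $v$ onto $C$. Stop after $\lceil2/\alpha\rceil$ successes, after $\lceil1/\alpha\rceil$ failures, or when $C$ is empty.

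If $\Psi_*\le0$, the minimizer $z_*$ of $\max_i\phi_i$ always lies in $C$. Initially $\|v-z_*\|^2\le2E$, and each failure lowers this quantity by more than $\rho^2$. So the last two stopping conditions imply $\Psi_*>0$. In those cases we return the point that began the phase, with the bound $E/2$.

Otherwise, consider the softmax $M=W\ln\sum_i\exp(f_i/W)$. By (8) and Hölder's inequality, every success gives

$$M^+\le(1-\alpha)M+\alpha\big(\rho^2+W\ln(em)\big),\qquad\Psi^+\le(1-\alpha)\Psi+\alpha\rho^2+2W.$$

We have $\Psi\le M\le\Psi+W\ln m$ and $W=2\kappa\alpha^3E$. Hence, at the end of the phase,

$$\Psi\le E\Big(\frac{e^{-2}}2+2\alpha+2\kappa\alpha^3\min\{\ln(em),2/\alpha\}\Big)\le E(0.07+0.1+0.01)<\frac E4.$$

The bound $3E/4$ follows. A phase costs $O(\sqrt{\kappa s}\log\kappa)$ queries.

**From $\Psi$ to the Pareto gap.** Return to the normalization $f_i(w^0)=0$, and put $g=-\Psi_*\ge0$. One query yields

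$$E_0=-\min_d\max_i\big(\langle\nabla f_i(w^0),d\rangle+\tfrac12\|d\|_i^2\big).$$

As in (3), $g\le E_0\le\kappa g$. So $O(\log(\kappa/\varepsilon))$ phases give a point $w$, with trunk $x$, such that

$$\Psi(w)\le-g+\delta,\qquad\delta=\varepsilon^2g/(16\kappa).$$

If $E_0=0$, no phase is needed. In either case $\phi_i(x)\le f_i(w)\le-g/2$.

Keep $x$ fixed and apply Lemma 1 to all heads. A further $O(\sqrt\kappa\log(1/\varepsilon))$ queries give $\hat w\in K(w)\subseteq K(w^0)$ with

$$f_i(\hat w)-\phi_i(x)\le\tfrac\varepsilon2|\phi_i(x)|.$$

Let $w'\in K(\hat w)$ have trunk $z$. Both $x$ and $z$ minimize $\max_i\phi_i$ to within $\delta$, so $\|z-x\|^2\le8\delta$. Smoothness and convexity now give

$$\phi_i\Big(x+\frac{z-x}\varepsilon\Big)\le\phi_i(x)+\frac{\phi_i(z)-\phi_i(x)}\varepsilon+\frac g4\le-\frac{f_i(\hat w)-f_i(w')}\varepsilon.$$

Thus every vector of gains available from $\hat w$ is available from $w^0$ after multiplication by at least $1/\varepsilon$. Hence $G(\hat w)\le\varepsilon G(w^0)$. ∎

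**Remark 2.** For dense dependencies, Lemma 1 applies directly to $\Psi$. The last argument then gives $O(\sqrt\kappa\log(\kappa/\varepsilon))$ queries for every $m$. So all rows of the table in Section 1 concern the same task.

### A.4 Proof of Theorem 4

**Parameters.** Let

$$r=\Big\lfloor\min\Big\{\frac{\ln m}{12\ln\kappa},\sqrt{\kappa/6000}\Big\}\Big\rfloor\ge1,$$

and let $n$ be the largest multiple of $r$ with $n^3\le\kappa r/6000$. Put

$$D=\big\lfloor\sqrt{\kappa/(600n)}\big\rfloor,\qquad T=nD,\qquad B=\lceil\kappa^5\rceil.$$

Then $r\le n\le\sqrt{\kappa/6000}$, $T\le\kappa$, and $T=\Omega(\kappa^{2/3}r^{1/6})$. Also

$$2nD^2+20n^3/r\le\kappa/150.\tag{10}$$

We show that $T$ queries do not suffice.

**Objectives.** The trunk has coordinates $p^j_a$ for $0\le j\le n$, and $e^j_{ab}$ for $0\le j<n$, where $a,b\in[B]$. The hidden path is $a_1,\dots,a_n$, with $a_0=1$. Write

$$x^j=(p^j,e^j),\qquad\tau=p_1^0,\qquad\Delta^j_{ab}=p^j_a-e^j_{ab},$$

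$$h(x)=\tfrac12\|x\|^2+\tfrac n2\tau^2-8n\tau\ge-32n.$$

Every task has a head $y\in\mathbb R^{2T}$. Its loss is $h(x)+\frac12\|y\|^2$ plus an extra term, of one of three kinds.

1. For $f_0$, the extra term is zero.
2. There is a task with extra term $256n^2\varphi(x)$ for each form $\varphi=-e^j_{ab}$ and each form $\varphi=e^j_{ab}-p_b^{j+1}$.
3. Split $\{0,\dots,n-1\}$ into intervals $J$ of length $r$. For each $J$ and each sequence $(b_j)\in[B]^{r+1}$ indexed by $J\cup\{\max J+1\}$, there is a task with extra term

$$\sum_{j\in J}\Big(-2D^2\Delta^j_{b_jb_{j+1}}+\mathbf 1[b_j=a_j]\,\psi_j\Big).$$

Here

$$\psi_j=\frac\kappa{16}\Big[\Big(\tilde\Delta_j-\frac{y_{j,1}}{\sqrt D}\Big)^2+\sum_{k<D}(y_{j,k}-y_{j,k+1})^2+\mathbf 1[b_{j+1}=a_{j+1}]\,y_{j,D}^2\Big].$$

The numbers $y_{j,k}=\langle u_{j,k},y\rangle$ are coordinates along hidden orthonormal vectors in that task's head. The form $\tilde\Delta_j$ is $\Delta^j_{b_jb_{j+1}}$ evaluated at $(I-\Pi_j)x^j$, for an orthogonal projection $\Pi_j$ chosen below.

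The bracket is at most $4\|x^j\|^2+4\sum_ky_{j,k}^2$. So all Hessians have eigenvalues between $1$ and $1+n+\kappa/2\le\kappa$. There are at most $4nB^{r+1}\le\kappa^{12r}\le m$ tasks. We add tasks with no extra term to reach $m$.

**Hiding the path.** After query $jD$, for $j<n$, let $\Pi_j$ project onto the span of the $x^j$-parts of all queries so far. Its trace is at most $T$. Choose $a_j$ so that its diagonal entries at $p^j_{a_j}$ and at all $e^j_{a_jb}$ sum to at most $T/B$. For $j=0$, the projection is zero and $a_0=1$ qualifies. Then

$$|\tilde\Delta_j-\Delta^j_{a_jb_{j+1}}|\le\sqrt{2T/B}\,\|x^j\|.\tag{11}$$

At query $jD+k$, for $1\le k\le D$, choose $u_{j,k}$ in each head. Take it orthogonal to the earlier hidden vectors and to all queries to that head, including the current one. The dimension $2T$ suffices.

The term $\psi_j$ and its gradient vanish on the first $jD$ queries. At query $jD+k$, they involve only $u_{j,1},\dots,u_{j,k}$. They do not depend on $a_{j+1}$, because $y_{j,D}=0$ there. All answers are therefore consistent with the final instance.

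After the output is given, let $a_n$ index its smallest coordinate $p^n_a$.

**Eliminating the heads.** Minimizing $\psi_j+\frac12\sum_ky_{j,k}^2$ gives $\frac{c_j}2\tilde\Delta_j^2$ for some $0\le c_j\le\kappa$. There are two cases.

- If $b_{j+1}\ne a_{j+1}$, the choice $y_{j,k}=\sqrt D\,\tilde\Delta_j$ shows that $c_j\le D^2$.
- If $b_{j+1}=a_{j+1}$, Cauchy–Schwarz bounds the bracket below by $(\tilde\Delta_j-y_{j,1}/\sqrt D)^2+y_{j,1}^2/D\ge\tilde\Delta_j^2/2$. So $c_j\ge\kappa/16$.

Let $\phi_i(x)=\min_yf_i(x,y)$. Let $\phi_i^\circ$ be the same expression with each $\tilde\Delta_j$ replaced by its unperturbed form. By (11),

$$|\phi_i(x)-\phi_i^\circ(x)|\le2\kappa\sqrt{T/B}\,\|x\|^2\le1\qquad\text{whenever }\|x\|\le10\sqrt n.\tag{12}$$

**The output carries little flow.** Suppose the output $\hat w$ lies in $K(0)$, and let $x$ be its trunk. From $h(x)\le0$ we get $\|x\|\le8\sqrt n$, so $p^n_{a_n}\le8\sqrt{n/B}\le1/8$. Tasks of the second kind give $\varphi(x)\le1/(8n)$.

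Put $\Delta_j=\Delta^j_{a_ja_{j+1}}$ and $S=\sum_j|\Delta_j|$. Along the hidden path,

$$p^j_{a_j}=\Delta_j+e^j_{a_ja_{j+1}},\qquad e^j_{a_ja_{j+1}}\le p^{j+1}_{a_{j+1}}+\frac1{8n}.$$

So all $2n+1$ path coordinates, including $\tau$, are at most $S+1/4$.

For each interval $J$, take the task whose sequence agrees with the path. It has $\phi_i^\circ(x)\le1$. Sum these $n/r$ inequalities, and use $h\ge-8n\tau$ and Cauchy–Schwarz:

$$\frac{\kappa S^2}{32n}\le2D^2S+\frac nr\big(8n(S+\tfrac14)+1\big).$$

If $S\ge1/4$, this and (10) would give

$$S\le\frac{32}\kappa\Big(2nD^2+\frac{20n^3}r\Big)<\frac14,$$

a contradiction. Hence all path coordinates are at most $1/2$.

**An improvement.** Let $v$ be the indicator vector of the path coordinates. Then $\|x+v\|\le10\sqrt n$, and

$$h(x+v)-h(x)\le(2n+1)+n-8n\le-4n.$$

No form $\varphi$ increases along $v$. In a task of the third kind, $\Delta^j_{b_jb_{j+1}}$ changes only when $b_j=a_j$ and $b_{j+1}\ne a_{j+1}$. It then increases by $1$ from a value at most $1$. Its contribution to $\phi_i^\circ$ changes by at most $\frac32D^2-2D^2<0$.

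By (12), for every task,

$$\phi_i(x+v)\le\phi_i(x)-4n+2\le f_i(\hat w)-2n.$$

So the trunk $x+v$, with optimal heads, improves every objective, and it lowers $f_0$ by at least $4n$. Thus $G(\hat w)\ge4n$, whereas (4) gives $G(0)\le33n$. The output is not a $\frac1{10}$-solution. ∎
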